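\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\SABTV}{$\mathcal{S\!AB}$--\textnormal{TV}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Stochastic Gradient Tracking over
Time-Varying Directed Networks}
\author{Claude}
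\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit \SABTV, the stochastic $AB$/Push-Pull method for minimizing a
strongly convex sum of smooth costs over a time-varying directed graph.
Nguyen, Nguyen and Nedi\'c showed that, with a constant step-size, it
converges linearly in expectation to an explicit neighborhood of the
minimizer. We give a short, self-contained proof of their theorem. Once the
most recent noise sample is subtracted from the gradient tracker, a single
orthogonality relation accounts for the randomness, and triangle inequalities
lead to one scalar recursion. The argument allows larger step-sizes and gives
a smaller neighborhood. An example explains a correction to one constant in
the original statement.
\end{abstract}

\begin{IEEEkeywords}
Distributed stochastic optimization, gradient tracking, push-pull method,
time-varying directed graphs
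\end{IEEEkeywords}

\section{Introduction}

Sensors, phones and other edge devices often train a common model without
pooling their data. Each device sees only noisy gradients of its own cost, and
its links may be one-directional and may change in every round. A convergence
analysis for such a system has to follow the noise through a network whose
weights are neither fixed nor doubly stochastic.

With exact gradients, gradient tracking converges linearly
\cite{QuLi,DIGing}. The $AB$/Push-Pull method \cite{XinKhan,PushPull} carries
it to directed graphs by pairing a row-stochastic matrix with a
column-stochastic one, and time-varying graphs are treated in
\cite{TVAB,NNN}. Stochastic gradients are studied in \cite{PuNedic} for
undirected graphs and in \cite{SAB} for a static directed graph. More
recently, \cite{Alghunaim} gives a one-step Lyapunov analysis for time-varying
doubly stochastic weights, and \cite{Wang} finds the leading noise term for
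nonconvex costs over periodic directed graphs. These two works describe the
effect of the noise more sharply than we do, but they do not cover general
sequences of row- and column-stochastic matrices.

The closest work is that of Nguyen, Nguyen and Nedi\'c \cite{SABTV}, whose
main theorem is our subject. Like \cite{PuNedic,SAB}, it bounds each of three
mean-square errors in terms of all three, and then studies the resulting
$3\times3$ system. The proofs of the three bounds are deferred to a separate
report, which we have not consulted. In this approach the tracking error is
the delicate one. The noise at time $k$ is correlated with the tracker at time
$k$ and with the gradient at time $k+1$, so expanding the square produces
cross terms, for which \cite{PuNedic} needs two additional lemmas.

\textbf{Contribution.} We prove the theorem of \cite{SABTV} without its three
propositions, without estimating these correlations, and without the
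$3\times3$ recursion. Subtracting the current noise from the tracker leaves a
variable that is determined by the past. One use of Pythagoras' theorem then
handles the noise, and the rest is the triangle inequality for
root-mean-square norms. The outcome is a scalar relation
$W_{k+1}\le q\max\{W_k,\omega\}$ with $q<1$. The matrix of \cite{SABTV}
appears only at the end, to check that our bound implies theirs. The
contraction of both weight matrices is proved here, by one common argument.

Several ingredients are borrowed. The weighted norms and their contraction are
from \cite{Nash,NNN}, the path counting behind it is classical \cite{DS}, and
the rescaling of a column-stochastic matrix into a row-stochastic one is used
in \cite{DIGing}. Unsquared errors are customary when gradients are exact
\cite{QuLi,NNN}. Our change of variable is a variant of the one in
\cite{Alghunaim,Wang}, where the whole stochastic gradient is subtracted from
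the tracker; \cite{Wang} also separates the part driven by the noise. Taking a
maximum of scaled errors is a standard device of small-gain theory \cite{DRW},
and small-gain arguments were applied to gradient tracking in \cite{DIGing}.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones
vector and $\I$ for the identity. Vector inequalities are entrywise. A matrix
$\bu\in\re^{n\times p}$ has rows $u_i^\T$ and Frobenius norm $\|\bu\|$. For a
positive vector $w$, let $\|\bu\|_w^2=\sum_iw_i\|u_i\|^2$, and let $w^{-1}$ be
the entrywise inverse. Single bars denote root-mean-square norms:
\[
|\bu|=\sqrt{\E\|\bu\|^2},\qquad |\bu|_w=\sqrt{\E\|\bu\|_w^2}.
\]
For a positive stochastic vector $w$, define the seminorms
\begin{align*}
D(\bu,w)&=\|\bu-\one w^\T\bu\|_w,\\
S(\bu,w)&=\|\bu-w\one^\T\bu\|_{w^{-1}}=D(\diag(w)^{-1}\bu,w).
\end{align*}
The usual formulas for a variance read
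\begin{equation}\label{eq-var}
\begin{aligned}
D^2(\bu,w)&=\|\bu\|_w^2-\|w^\T\bu\|^2\\
&=\tfrac12\textstyle\sum_{j,l}w_jw_l\|u_j-u_l\|^2 .
\end{aligned}
\end{equation}
In particular, $D(\bu,w)\le\|\bu\|_w\le\|\bu\|\le\|\bu\|_{w^{-1}}$ and
$S(\bu,w)\le\|\bu\|_{w^{-1}}$.

In a strongly connected directed graph $\G$, choose a shortest path for each
ordered pair of distinct nodes. The diameter $\mathsf D(\G)$ is the largest
length of these paths. The maximal edge-utility $\mathsf K(\G)$ is the largest
number of them that share an edge, maximized over all choices \cite{NNN}.

\section{Stochastic $AB$/Push-Pull Method}

\subsection{Problem Formulation}

The setting is that of \cite{SABTV}. There are $n\ge2$ agents, agent $i$ holds
a cost $f_i:\re^p\to\re$, and the common goal is to minimize
$f=\frac1n\sum_{i=1}^nf_i$.

\begin{assumption}\label{as-first}
Every $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.
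\end{assumption}

\begin{assumption}
There is $\mu>0$ such that
$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.
\end{assumption}

Hence $\mu\le L$, and $f$ has a unique minimizer $x^*$. The network at time
$k$ is $\G_k=([n],\mathcal E_k)$, where $(j,i)\in\mathcal E_k$ means that $j$
sends to $i$.

\begin{assumption}
Every $\G_k$ is strongly connected and contains all self-loops.
\end{assumption}

\begin{assumption}\label{as-noise}
At time $k$, agent $i$ can evaluate $g_i(\cdot,\xi_k^i)$. The samples
$\xi_k^i$ are independent, and there is $\sigma>0$ such that
$\E[g_i(x,\xi_k^i)]=\nabla f_i(x)$ and
$\E\|g_i(x,\xi_k^i)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$.
\end{assumption}

\subsection{The \SABTV~Algorithm}

Agent $i$ keeps a decision $x_k^i$ and a tracker $y_k^i$. Stack the vectors
$x_k^i$, $y_k^i$, $g_i(x_k^i,\xi_k^i)$ and $\nabla f_i(x_k^i)$ as the rows of
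$\bx_k$, $\by_k$, $\bg_k$ and $\nabla F(\bx_k)$. From a given $\bx_0$ and
$\by_0=\bg_0$, the method with step-size $\alpha>0$ is
\begin{subequations}\label{eq-alg}
\begin{align}
\bx_{k+1}&=A_k\bx_k-\alpha\by_k,\label{eq-x}\\
\by_{k+1}&=B_k\by_k+\bg_{k+1}-\bg_k.\label{eq-y}
\end{align}
\end{subequations}
The weights are deterministic and satisfy the following conditions for some
$a,b>0$.

\begin{assumption}
$A_k\one=\one$, with $[A_k]_{ij}\ge a$ if $(j,i)\in\mathcal E_k$ and
$[A_k]_{ij}=0$ otherwise.
\end{assumption}

\begin{assumption}\label{as-last}
$\one^\T B_k=\one^\T$, with $[B_k]_{ij}\ge b$ if $(j,i)\in\mathcal E_k$ and
$[B_k]_{ij}=0$ otherwise.
\end{assumption}

Let $\F_k$ be the $\sigma$-algebra of the samples drawn before time $k$, and
let $\beps_k=\bg_k-\nabla F(\bx_k)$ be the noise. Since $\bx_k$ is
$\F_k$-measurable, Assumption~\ref{as-noise} gives $\E[\beps_k\mid\F_k]=0$ and
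$|\beps_k|\le\sqrt n\,\sigma$. By induction, all iterates are square
integrable.

\section{Convergence Analysis of \SABTV}

Assumptions~\ref{as-first}--\ref{as-last} are in force from now on. As in
\cite{SABTV}, let $\phi_k$ and $\pi_k$ be stochastic vectors with
\[
\phi_{k+1}^\T A_k=\phi_k^\T,\qquad \pi_{k+1}=B_k\pi_k,\qquad
\pi_0=\tfrac1n\one,
\]
and put $\hat x_k=\bx_k^\T\phi_k$ and $\hat\bx_k=\one\hat x_k^\T$. The
optimality gap, consensus error and tracking error form the vector
\[
V_k=\big(\E\|\hat x_k-x^*\|^2,\ \E\|\bx_k-\hat\bx_k\|_{\phi_k}^2,\
\E S^2(\by_k,\pi_k)\big)^\T .
\]
Let $\kappa_k=\min(\pi_k)^{-1/2}$ and $\eta_k=\phi_{k+1}^\T\pi_k$. Fix
positive constants $\kappa,\varphi,\eta,\delta,\theta$ such that, for all $k$,
\begin{gather*}
\kappa\ge\kappa_k,\qquad \varphi\ge\min(\phi_k)^{-1/2},\qquad\eta\le\eta_k,\\
\delta\le\frac{\min(\phi_{k+1})\,a^2}
{\max^2(\phi_k)\,\mathsf D(\G_k)\mathsf K(\G_k)},\\
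\theta\le\frac{\min^2(\pi_k)\,b^2}
{\max^2(\pi_k)\max(\pi_{k+1})\,\mathsf D(\G_k)\mathsf K(\G_k)}.
\end{gather*}
These are the constants of \cite{SABTV}, with $\delta=1-c^2$ and
$\theta=1-\tau^2$ in the notation used there.\footnote{They exist. A sequence
$\phi_k^\T$ is obtained from $\frac1n\one^\T A_N\cdots A_k$ along a diagonal
subsequence $N\to\infty$. The set of nodes reached from a given node grows at
each step until it is $[n]$, so a product of $n$ consecutive $A_k$ (or $B_k$)
has all entries at least $a^n$ (or $b^n$). Thus $\min(\phi_k)\ge a^n$ and
$\min(\pi_k)\ge b^n/n$.} Note that $\kappa_k,\varphi\ge\sqrt n$ and
$\eta_k\le1$, and that
\[
\|\bu\|_{\pi_k^{-1}}\le\kappa_k\|\bu\|,\qquad
\|\bu\|\le\varphi\|\bu\|_{\phi_k}.
\]

We need one fact about the network and one about the noise.

\begin{proposition}\label{pr-mix}
For all $k\ge0$ and $\bu\in\re^{n\times p}$,
\begin{align*}
D^2(A_k\bu,\phi_{k+1})&\le(1-2\delta)\,D^2(\bu,\phi_k),\\
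S^2(B_k\bu,\pi_{k+1})&\le(1-2\theta)\,S^2(\bu,\pi_k).
\end{align*}
In particular, $\delta,\theta\le\frac12$.
\end{proposition}

\begin{proof}
Let $P$ be row-stochastic, and let $w,w'$ be positive stochastic vectors with
$(w')^\T P=w^\T$. Suppose that $w'_iP_{ii}P_{ij}\ge\beta$ for all
$(j,i)\in\mathcal E_k$, and put
$\Delta=\sum_{(j,i)\in\mathcal E_k}\|u_i-u_j\|^2$. By \eqref{eq-var},
\begin{align*}
&D^2(\bu,w)-D^2(P\bu,w')=\|\bu\|_w^2-\|P\bu\|_{w'}^2\\
&\qquad=\tfrac12\textstyle\sum_iw'_i\sum_{j,l}P_{ij}P_{il}\|u_j-u_l\|^2
\ge\beta\Delta,
\end{align*}
where we kept the terms with $j=i$ or $l=i$. Next, write each $u_j-u_l$ in
\eqref{eq-var} as a sum along a shortest path from $j$ to $l$. The
Cauchy--Schwarz inequality gives
\[
D^2(\bu,w)\le\tfrac12\max(w)^2\,\mathsf D(\G_k)\mathsf K(\G_k)\,\Delta .
\]
Therefore
\[
D^2(P\bu,w')\le
\Big(1-\tfrac{2\beta}{\max(w)^2\mathsf D(\G_k)\mathsf K(\G_k)}\Big)D^2(\bu,w).
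\]
The first claim is the case $P=A_k$, $w=\phi_k$, $w'=\phi_{k+1}$,
$\beta=a^2\min(\phi_{k+1})$. For the second, apply the inequality to
$\diag(\pi_k)^{-1}\bu$, with $P=\diag(\pi_{k+1})^{-1}B_k\diag(\pi_k)$,
$w=\pi_k$, $w'=\pi_{k+1}$ and $\beta=b^2\min(\pi_k)^2/\max(\pi_{k+1})$.
\end{proof}

Write $S_k(\bu)=\sqrt{\E S^2(\bu,\pi_k)}$. We remove the current noise from
the tracker, and define
\[
\bz_k=\by_k-\beps_k,\quad s_k=S_k(\bz_k),\quad
\omega=\sigma\sqrt{n/\theta}\,\sup\nolimits_j\kappa_j .
\]
The noise level $\omega$ is normalized so that, for all $j$ and $k$,
\begin{equation}\label{eq-noise}
S_j(\beps_k)\le|\beps_k|_{\pi_j^{-1}}\le\sqrt\theta\,\omega .
\end{equation}

\begin{proposition}\label{pr-track}
For all $k\ge0$, $\one^\T\bz_k=\one^\T\nabla F(\bx_k)$ and
\[
s_{k+1}\le\sqrt{(1-2\theta)s_k^2+4\theta\omega^2}
+\kappa L\,|\bx_{k+1}-\bx_k| .
\]
\end{proposition}

\begin{proof}
We have $\bz_0=\nabla F(\bx_0)$, and \eqref{eq-y} becomes
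\[
\bz_{k+1}=B_k\bz_k+(B_k-\I)\beps_k
+\big[\nabla F(\bx_{k+1})-\nabla F(\bx_k)\big].
\]
By induction, the identity holds and $\bz_k$ is $\F_k$-measurable. Since
$\E[\beps_k\mid\F_k]=0$, the first two terms on the right are orthogonal for
the quadratic form $S_{k+1}^2$. By Proposition~\ref{pr-mix} and
\eqref{eq-noise}, their seminorms are at most $\sqrt{1-2\theta}\,s_k$ and
$2\sqrt\theta\,\omega$. The bracket has seminorm at most
$\kappa L|\bx_{k+1}-\bx_k|$, and we add it by the triangle inequality.
\end{proof}

\subsection{Composite Relation}

Let $e_k=|\hat x_k-x^*|$ and $d_k=|\bx_k-\hat\bx_k|_{\phi_k}$, and set
\begin{gather*}
Q=\frac{L}{\mu\sqrt\eta}\ge1,\qquad q=1-\frac{\alpha n\mu\eta}{3},\\
W_k=\max\Big\{\frac{nL\,e_k}{6Q},\ \frac{\delta\,d_k}{12\alpha Q},\
\frac{s_k}{2}\Big\}.
\end{gather*}
A bound on $W_k$ keeps $\by_k$ close to the ideal direction
$n\pi_k\nabla f(\hat x_k)^\T$, and a step in such a direction improves the
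bound.

\begin{proposition}\label{pr-main}
Suppose that
\begin{equation}\label{eq-step}
0<\alpha\le\frac{\delta\theta}{72\,\kappa\varphi LQ}.
\end{equation}
Then $W_{k+1}\le q\max\{W_k,\omega\}$ for all $k\ge0$.
\end{proposition}

\begin{proof}
Put $R=\max\{W_k,\omega\}$. From \eqref{eq-step}, $n\le\kappa\varphi$ and
$d_k\le12\alpha QR/\delta$, we get
\[
\alpha n\le\frac{\delta\theta\mu}{72L^2},\quad
q\ge1-\frac{\min\{\delta,\theta\}}4,\quad
\kappa\varphi Ld_k\le\frac{\theta R}6 .
\]

\emph{Direction.} Let $\br_k=\by_k-n\pi_k\nabla f(\hat x_k)^\T$. By the
identity in Proposition~\ref{pr-track},
\[
\br_k=\beps_k+(\bz_k-\pi_k\one^\T\bz_k)
+\pi_k\one^\T\big(\nabla F(\bx_k)-\nabla F(\hat\bx_k)\big).
\]
Using $\sqrt n\le\kappa$ and $\theta\le\frac12$, we obtain
\begin{align*}
|\br_k|_{\pi_k^{-1}}&\le\sqrt\theta\,\omega+s_k+\sqrt n\,\varphi Ld_k\le3R,\\
|\by_k|&\le|\by_k|_{\pi_k^{-1}}\le nLe_k+3R\le9QR .
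\end{align*}

\emph{Optimality gap.} With $t=\alpha n\eta_k$, update \eqref{eq-x} gives
\[
\hat x_{k+1}=\hat x_k-t\nabla f(\hat x_k)-\alpha\br_k^\T\phi_{k+1}.
\]
Since $tL^2\le\mu/3$, the gradient step multiplies the distance to $x^*$ by at
most $\sqrt{1-2t\mu+t^2L^2}\le1-\frac56t\mu$. Since
$\sum_i[\phi_{k+1}]_i^2[\pi_k]_i\le\eta_k$, the Cauchy--Schwarz inequality
gives
\[
\alpha|\br_k^\T\phi_{k+1}|\le3\alpha\sqrt{\eta_k}\,R
\le\frac{3tR}{n\sqrt\eta}=\frac{t\mu}2\cdot\frac{6QR}{nL}.
\]
Hence $e_{k+1}\le(1-\frac{t\mu}3)\frac{6QR}{nL}\le q\,\frac{6QR}{nL}$.

\emph{Consensus error.} By Proposition~\ref{pr-mix} and
$\sqrt{1-2\delta}\le1-\delta$,
\[
d_{k+1}\le(1-\delta)d_k+\alpha|\by_k|
\le\big(1-\tfrac\delta4\big)\tfrac{12\alpha QR}\delta
\le q\,\tfrac{12\alpha QR}\delta .
\]

\emph{Tracking error.} Write
\[
\bx_{k+1}-\bx_k=(A_k\bx_k-\hat\bx_k)-(\bx_k-\hat\bx_k)-\alpha\by_k .
\]
Here $\|A_k\bx_k-\hat\bx_k\|_{\phi_{k+1}}=D(A_k\bx_k,\phi_{k+1})
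\le D(\bx_k,\phi_k)$, so
\[
\kappa L|\bx_{k+1}-\bx_k|\le2\kappa\varphi Ld_k+9\alpha\kappa LQR
\le\tfrac{\theta R}3+\tfrac{\theta R}8 .
\]
Proposition~\ref{pr-track} now gives
\[
s_{k+1}\le2R\sqrt{1-\theta}+\tfrac{\theta R}2
\le\big(1-\tfrac\theta4\big)2R\le q\cdot2R .\qedhere
\]
\end{proof}

\subsection{Convergence Theorem}

Linear convergence to a neighborhood of $x^*$ follows at once. Note that $W_0$
does not depend on the noise, because $\bz_0=\nabla F(\bx_0)$.

\begin{theorem}\label{th-new}
Under Assumptions~\ref{as-first}--\ref{as-last} and condition
\eqref{eq-step}, the iterates of \eqref{eq-alg} satisfy, for all $k\ge0$,
\[
V_k\le\max\{q^{2k}W_0^2,\omega^2\}\,v,\quad
v=\Big(\tfrac{36}{n^2\mu^2\eta},\ \tfrac{144\alpha^2Q^2}{\delta^2},\ 8\Big)^\T .
\]
\end{theorem}

\begin{proof}
Let $R_k=\max\{q^kW_0,\omega\}$. Proposition~\ref{pr-main} and induction give
$W_k\le R_k$, which bounds the first two entries. For the third,
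\eqref{eq-noise} gives
$S_k(\by_k)\le s_k+\sqrt\theta\,\omega\le\sqrt8\,R_k$.
\end{proof}

This completes the analysis of the algorithm. The theorem of \cite{SABTV} is
phrased in terms of
\begin{gather*}
M=\begin{bmatrix}
1-m_1\alpha&m_2\alpha&m_3\alpha\\
m_4\alpha^2&1-\frac\delta2+m_4\alpha^2&m_5\alpha^2\\
m_6\alpha^2&m_7+m_6\alpha^2&1-\frac\theta2+m_8\alpha^2
\end{bmatrix},\\
\bb=\big(b_1\alpha^2,\ b_2\alpha^2,\ b_3+b_4\alpha+b_5\alpha^2\big)^\T .
\end{gather*}
Let $\psi\ge\sup_kn(\kappa_{k+1}^2-1)$, $H=2nL^2\varphi^2$ and
$\nu=4L^2\kappa^2(1-\theta)/\theta+2\psi L^2$. The printed constants are
\begin{gather*}
m_1=\tfrac{n\mu}2,\quad m_2=\tfrac{3L^2\varphi^2}\mu,\quad
m_3=\tfrac3{n\mu\eta},\quad m_4=Hm_5,\\
m_5=\tfrac{2-\delta}\delta,\quad m_6=H\nu,\quad m_7=4\varphi^2\nu,\quad
m_8=\nu,\\
b_1=\tfrac32n\sigma^2,\quad b_2=2m_5,\quad b_3=4n\psi\sigma^2,\\
b_4=2Ln\psi\sigma^2,\quad b_5=2\nu\sigma^2 .
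\end{gather*}
Three points in that statement need attention.
\begin{itemize}
\item The aside in \cite{SABTV} that $1<\eta<2$ is a misprint, since
$\eta\le\eta_k\le1$.
\item The step-size range does not involve $\psi$, whereas
$M_{33}\ge2\psi L^2\alpha^2$, so $\psi$ cannot be arbitrarily large. We allow
any admissible $\psi\le n\kappa^2$, including the natural choice
$n(\kappa^2-1)$.
\item Propositions~1 and~2 of \cite{SABTV} lead to $m_1=n\mu\eta/2$ and
$b_2=2m_5\sigma^2$. We call these the \emph{corrected} constants, and we prove
both versions.
\end{itemize}

\begin{theorem}[Theorem~1 of \cite{SABTV}]\label{th-old}
Under Assumptions~\ref{as-first}--\ref{as-last}, let
\begin{align*}
0<\alpha\le\min\Big\{&\tfrac2{n\eta(L+\mu)},\
\tfrac{\mu\eta\delta\theta}
{4L\varphi\sqrt{(n\mu^2\eta^2+24L^2\varphi^2)(\eta+16\kappa^2)}},\\
&\tfrac{\mu\eta\theta}
{\kappa L\sqrt{2n\mu^2\eta^2(n+4)+6L^2\varphi^2(n\eta+32)}}\Big\}.
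\end{align*}
With either the printed or the corrected constants, the spectral radius
$\rho_M$ of $M$ is less than $1$, the vector $U=(\I-M)^{-1}\bb$ is
nonnegative, and there is a constant $C$ such that
\[
V_k\le U+C\rho_M^k\one\qquad\text{for all }k\ge0 .
\]
In particular, $\limsup_kV_k\le U$. With the corrected constants, $C$ does not
depend on $\sigma$.
\end{theorem}

\begin{proof}
Put $\lambda=n\mu\eta$. Since $4\sqrt{24\cdot16}>72$, the second term of the
minimum gives
\begin{equation}\label{eq-old}
\alpha\le\frac{\lambda\delta\theta}{36H\kappa}
=\frac{\sqrt\eta}\varphi\cdot\frac{\delta\theta}{72\,\kappa\varphi LQ}.
\end{equation}
So Theorem~\ref{th-new} applies. Also $\alpha n\mu<1$, so $M$ is nonnegative.

\emph{Spectral radius.} As in \cite{SAB,SABTV}, it suffices to find a positive
vector $u$ with $Mu<u$, for then $M$ contracts the norm $\max_i|x_i|/u_i$.
Take
\[
u=\Big(\frac7{\lambda^2},\ \frac{\theta^2}{16H\kappa^2},\ 1\Big)^\T,\qquad
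Z=H(u_1+u_2)+1 .
\]
Since $H/\lambda^2\ge2$ and $Hu_2\le1$, we have $Z\le8H/\lambda^2$. Then
\eqref{eq-old} gives $\alpha^2Z\le\delta^2u_2/10$. Since $n\ge2$ and
$\psi\le n\kappa^2$, we also have $\varphi^2\nu\le H\kappa^2/\theta$. The
three rows of $Mu<u$ follow:
\begin{align*}
m_2u_2+m_3&\le\tfrac3{32\lambda}+\tfrac3\lambda<\tfrac7{2\lambda}\le m_1u_1,\\
m_5\alpha^2Z&\le\tfrac\delta5u_2<\tfrac\delta2u_2,\\
\nu(4\varphi^2u_2+\alpha^2Z)&\le5\varphi^2\nu u_2\le\tfrac{5\theta}{16}
<\tfrac\theta2 .
\end{align*}
Thus $\rho_M<1$ and $U=\sum_{j\ge0}M^j\bb\ge0$.

\emph{Neighborhood.} From $\kappa_k^2\ge\kappa_0^2=n\ge2$ we get
$\psi\ge\sup_k\kappa_k^2$, so $b_3\ge4\theta\omega^2$. Moreover,
$m_1\le n\mu/2$ and $m_4\ge2n^2L^2/\delta$. Dropping nonnegative terms from
rows $3$, $1$ and $2$ of $U=MU+\bb$ gives, in turn,
\begin{gather*}
U_3\ge\frac{2b_3}\theta\ge8\omega^2,\qquad
U_1\ge\frac{m_3}{m_1}U_3\ge\frac{48\,\omega^2}{n^2\mu^2\eta},\\
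U_2\ge\frac{2m_4\alpha^2}\delta U_1\ge\frac{192\,\alpha^2Q^2\omega^2}{\delta^2}.
\end{gather*}
Hence $\omega^2v\le U$.

\emph{Rate.} Since $[M^k]_{11}\ge M_{11}^k$, we have $\rho_M\ge M_{11}>0$.
With the corrected constants, $q^2\le1-\alpha\lambda/2=M_{11}$, so
Theorem~\ref{th-new} gives the claim with $C=W_0^2\max(v)$. With the printed
constants, we use $\omega>0$: Theorem~\ref{th-new} gives $V_k\le U$ for all
but finitely many $k$, and a large enough $C$ covers the rest.
\end{proof}

\begin{remark}
By \eqref{eq-old}, the range \eqref{eq-step} is wider than that of
\cite{SABTV} by a factor of at least $\varphi/\sqrt\eta\ge\sqrt n$. The bound
$\omega^2v\le U$ is reached after finitely many steps and is proportional to
$\sigma^2$. Its first and third entries, like those of $U$, do not vanish as
$\alpha\to0$ with $\sigma$ fixed.
\end{remark}

\section{Numerical Example}

The following instance can be computed by hand. Take $n=10$, $p=1$,
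$f_i(x)=x^2/2$ and $A_k=B_k=\frac1{10}\one\one^\T$. We may use $L=\mu=1$,
$\kappa^2=\varphi^2=10$, $\psi=90$ and $\eta=\delta=\theta=0.1$.
Theorem~\ref{th-old} allows step-sizes up to about $4.0\times10^{-7}$, and
Theorem~\ref{th-new} up to about $4.4\times10^{-6}$. Both limits are
conservative.

The instance also shows that the correction of $m_1$ is needed for the last
sentence of Theorem~\ref{th-old}. Start from $\bx_0=\one$ and use exact
gradients, which satisfy Assumption~\ref{as-noise} for every $\sigma>0$. Then
$\bx_k=\by_k=(1-\alpha)^k\one$, so $[V_k]_1=(1-\alpha)^{2k}$. Correct $b_2$
but keep the printed value $m_1=5$. At $\alpha=0$, the dominant eigenvalue $1$
of $M$ is simple, with left and right eigenvector $(1,0,0)^\T$. Hence
\[
\rho_M=1-5\alpha+O(\alpha^2)<(1-\alpha)^2
\]
for small $\alpha>0$. If $C$ did not depend on $\sigma$, letting $\sigma\to0$
would give $(1-\alpha)^{2k}\le C\rho_M^k$ for all $k$, which is false.

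\section{Conclusions}

The convergence theorem for \SABTV\ follows from one contraction estimate for
the network, one orthogonality relation for the noise, and a scalar induction.
The proof covers the whole step-size range of \cite{SABTV} and recovers its
neighborhood and its rate.

\end{document}
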